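# Big-M Coefficients with Approximation Guarantees for Distributionally Robust Chance-Constrained Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributionally robust chance-constrained assignment problem (DR-CAP) with nonnegative weights on a finite support. The ambiguity set is arbitrary and is accessed through a distribution separation oracle. Wang, Li and Mehrotra reformulate this problem using a quantile bound on the ideal big-M coefficient, the largest load that a feasible packing of one bin can have in a given scenario. Their bound can be too large by an arbitrary factor. We compute a coefficient that never exceeds theirs and is within a factor $2+\delta$ of the ideal one. It comes from a linear relaxation that approximates the convex hull of the packings of a bin within the same factor. For fixed $\delta$, the relaxation is built in polynomial time if the peak weights of all items sum to a bounded multiple of the capacity, and in quasi-polynomial time if this holds only within each feasible packing. In the first case, no factor below 2 is attainable in polynomial time unless P = NP. In that case, and for a fixed number of bins, we also find in polynomial time an assignment of at most the optimal cost that keeps the original risk level when capacities are enlarged by the factor $1+\delta$. This algorithm extends to joint chance constraints.

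*Key words:* chance-constrained assignment problem, distributionally robust optimization, big-M strengthening, extended formulations, approximation algorithms

## 1. Introduction

Items of uncertain weight, such as surgeries, are to be placed at least cost in bins, such as operating rooms. A bin may overflow only with small probability, whichever distribution in an ambiguity set governs the weights. Wang et al. (2021) model this as

$$\text{(DR-CAP)}\qquad \underset{y\in\{0,1\}^{\mathcal I\times\mathcal J}}{\text{minimize}}\ \sum_{i\in\mathcal I}\sum_{j\in\mathcal J}c_{ij}y_{ij}\tag{1a}$$

$$\text{subject to}\quad \sum_{j\in\mathcal J}y_{ij}=1,\qquad \forall i\in\mathcal I,\tag{1b}$$

$$\sum_{i\in\mathcal I}y_{ij}\le\rho_j,\qquad \forall j\in\mathcal J,\tag{1c}$$

$$\inf_{p\in\mathscr P}\ \sum_{\omega\in\Omega}p_\omega\,\mathbb 1(\xi^\omega\cdot y_j\le t_j)\ge1-\varepsilon,\qquad \forall j\in\mathcal J.\tag{1d}$$

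Here $\mathcal I$ is a set of $n$ items, $\mathcal J$ a set of bins, and $\Omega$ a set of $N$ scenarios. The vector $y_j=(y_{ij})_{i\in\mathcal I}$ describes the contents of bin $j$, and $\xi^\omega$ lists the weights in scenario $\omega$. The ambiguity set $\mathscr P$ is a nonempty set of distributions on $\Omega$, and $\varepsilon\in[0,1)$. When $\mathscr P$ is a singleton, the model is called (CAP).

The costs are rational, and $\rho_j$ and $t_j$ are positive integers. As in Wang et al. (2021), the weights are integers with $0\le\xi_i^\omega\le t_j$. They may be correlated in any way.

Call $S\subseteq\Omega$ *admissible* if $\inf_{p\in\mathscr P}\sum_{\omega\in S}p_\omega\ge1-\varepsilon$. Supersets of admissible sets are admissible. We access $\mathscr P$ only through an oracle that tests admissibility, and count each call as one step. The test is the distribution separation problem of Wang et al. (2021), which is a linear program for their Wasserstein set.

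### 1.1. Big-M Strengthening and Valid Inequalities

Song et al. (2014) bounded big-M coefficients by a quantile of single-scenario optima, and Qiu et al. (2014) tightened coefficients iteratively. Wang et al. (2021, Theorem 1) extended the quantile bound to general ambiguity sets. This is the result we improve.

Xie and Ahmed (2018) showed that iterated quantile closures converge to the convex hull, and that separating quantile cuts is NP-hard. Ahmed et al. (2017) derived formulations from nonanticipative duality. Ho-Nguyen et al. (2023) and Yang et al. (2026) strengthened coefficients in distributionally robust models, and Pathy and Rahimian (2026) introduced intersection cuts. Approximation guarantees are available for covering constraints (Ahmed and Xie 2018). We know of no earlier result that approximates the ideal coefficients of (DR-CAP) within an absolute constant under the conditions considered here.

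### 1.2. Approximation Algorithms

Li and Yuan (2013) treated stochastic bin packing with independent weights, relaxing both the capacity and the risk level. Eisenbrand et al. (2026) approximated Gomory closures of deterministic packing problems by extended formulations.

The closest algorithmic work is that of Cheng et al. (2015), who built on Lipton et al. (2003). They optimize functions of $Ax$ over a simplex, including threshold counts, by enumerating sparse mixtures. Their enumeration is polynomial when errors on a small fraction of the rows are tolerable, and quasi-polynomial otherwise. We must control every scenario, because the risk level is not relaxed.

Our two main tools are known. The first turns the mistake bound of a multiplicative learning rule (Littlestone 1988) into a covering bound, as in Zhang (2002). The second is digit-by-digit rounding (Lovász et al. 1986), carried out along paths and cycles to respect cardinalities (Gandhi et al. 2006, Doerr 2006). We prove the versions that we need.

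### 1.3. Contributions of This Paper

- We give an exact reformulation of (DR-CAP) whose coefficients are at most those of Wang et al. (2021) and at most $2+\delta$ times the ideal ones. The factor is $1+\delta$ when all items are sufficiently light. The added running time depends on the peak weights of the items. For fixed $\delta$ it is polynomial when their sum is a bounded multiple of the capacity.
- The same guarantee holds for every nonnegative objective, because we approximate the whole convex hull of the packings of a bin.
- We show that the factor 2 is optimal in this polynomial case unless P = NP, and that some restriction on the peak weights is necessary.
- For a fixed number of bins and the same polynomial case, we give an approximation scheme for individual and joint chance constraints. It enlarges capacities by $1+\delta$ and loses nothing in cost or risk level.

### 1.4. Organization

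Section 2 states the reformulation and its limits. Section 3 constructs the relaxation. Section 4 gives the solution scheme, Section 5 treats joint chance constraints, and Section 6 concludes. Appendix A contains the proofs.

## 2. Model Reformulation

### 2.1. The Quantile Reformulation for (DR-CAP)

For $\lambda\ge1$, let

$$\mathcal X_j(\lambda):=\Big\{u\in\{0,1\}^n\ \Big|\ \sum_i u_i\le\rho_j,\ \ \{\omega\mid\xi^\omega\cdot u\le\lambda t_j\}\text{ is admissible}\Big\},$$

$$\hat M_j^\omega(\lambda):=\max\{\xi^\omega\cdot u\mid u\in\mathcal X_j(\lambda)\}.$$

We omit $\lambda$ when it equals 1. Thus $\mathcal X_j$ is the set of feasible packings of bin $j$. It contains $0$ and is closed under removing items. We call $\hat M_j^\omega$ the *ideal coefficient*. It is the quantity that Wang et al. (2021, Appendix B.2) set out to bound.

To do so, they define

$$m_j^\omega(k):=\max\Big\{\xi^\omega\cdot u\ \Big|\ u\in\{0,1\}^n,\ \sum_iu_i\le\rho_j,\ \xi^k\cdot u\le t_j\Big\}$$

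and order the scenarios so that $m_j^\omega(k_1)\le\dots\le m_j^\omega(k_N)$. Let $\bar q$ be the least $l$ with $\sup_{p\in\mathscr P}(p_{k_1}+\dots+p_{k_l})>\varepsilon$, and put $Q_j^\omega:=m_j^\omega(k_{\bar q})$. Their Theorem 1 and its proof show that $Q_j^\omega\ge\hat M_j^\omega$. They also show that, with $M_j^\omega=Q_j^\omega$, (DR-CAP) is equivalent to minimizing (1a) over binary $(y,z)$ subject to (1b), (1c) and

$$\inf_{p\in\mathscr P}\sum_{\omega\in\Omega}p_\omega z_{j\omega}\ge1-\varepsilon,\qquad\forall j\in\mathcal J,\tag{2a}$$

$$\xi^\omega\cdot y_j\le m_j^\omega(\omega)\,z_{j\omega}+M_j^\omega(1-z_{j\omega}),\qquad\forall j\in\mathcal J,\ \omega\in\Omega.\tag{2b}$$

We call this program (SIP). The bound $Q_j^\omega$ can be far from ideal.

**Example 1.** Take a bin of capacity $t$ and $s\ge3$ groups of $st$ items each, with $\rho=n$. In scenario $0$ every item has weight 1. In scenario $k\in\{1,\dots,s\}$ the items of group $k$ have weight 1 and all others have weight 0. The scenarios are equally likely and $\varepsilon=2/(s+1)$.

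A feasible packing with more than $t$ items violates scenario $0$ and at most one other scenario. Hence

$$\hat M^0=(2s-1)t,\qquad\text{whereas}\qquad Q^0=(s^2-s+1)t.$$

For $\varepsilon=0.1$ these values are $37t$ and $343t$.

A full round of quantile cuts leaves a gap of the same order. The cut for a vector $c$ bounds $c\cdot u$ by the third smallest of the single-scenario maxima of $c\cdot u$. Two of the three smallest maxima belong to scenarios $k,l\ge1$. Group $k$ fits in scenario $l$ and its complement fits in scenario $k$, so these two maxima sum to at least $c\cdot\mathbf 1$. Therefore $\frac12\mathbf 1$ satisfies every quantile cut, although its load in scenario $0$ is $s^2t/2$. □

### 2.2. A Reformulation with Guaranteed Coefficients

Let $b_i:=\max_\omega\xi_i^\omega$ be the *peak weight* of item $i$, and define

$$\kappa_j:=\max\Big\{1,\max_{u\in\mathcal X_j}\frac{b\cdot u}{t_j}\Big\},\qquad W_j:=\max\Big\{1,\frac{\sum_ib_i}{t_j}\Big\},\qquad H_j:=\kappa_j\Big(1+\ln\frac{W_j}{\kappa_j}\Big).$$

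Thus $\kappa_j$ measures the peak weight of one feasible packing, and $W_j$ that of all items. We have $1\le\kappa_j\le W_j\le n$. Our algorithms do not need to know $\kappa_j$.

Throughout, $\delta\in(0,1]$ is rational, and

$$D:=2|\mathcal J|N,\qquad \ell:=\lceil\log_2D\rceil,\qquad \beta:=\frac\delta3,\qquad \tau:=\frac{\beta^2}{162\,\ell}.$$

We write poly for a fixed polynomial in the encoding length of the instance and of $\delta$. The following theorem is our main result. A proof is given in Appendix A.5.

**Theorem 1.** *For every ambiguity set and every bin $j$, a deterministic algorithm computes, in time $D^{O(H_j/\delta^2)}\,\mathrm{poly}$, a linear extended formulation of a polytope $\mathcal R_j$ and the numbers $U_j^\omega:=\max\{\xi^\omega\cdot u\mid u\in\mathcal R_j\}$, with the following properties.*

*(a) The polytope satisfies*
$$\operatorname{conv}\mathcal X_j\ \subseteq\ \mathcal R_j\ \subseteq\ \operatorname{conv}\mathcal X_j(1+\delta)\ \cap\ (2+\delta)\operatorname{conv}\mathcal X_j .$$

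*(b) With $M_j^\omega:=\min\{Q_j^\omega,U_j^\omega\}$, (SIP) is an exact reformulation of (DR-CAP), with or without the added constraints $y_j\in\mathcal R_j$. Moreover,*
$$\hat M_j^\omega\ \le\ M_j^\omega\ \le\ \min\big\{Q_j^\omega,\ \hat M_j^\omega(1+\delta),\ (2+\delta)\,\hat M_j^\omega\big\},$$
*where the middle term is the ideal coefficient for capacity $(1+\delta)t_j$.*

*(c) If $b_i\le\tau t_j$ for all $i$, the factor $2+\delta$ in (a) and (b) improves to $1+\delta$.* □

**Remark 1.** The stated time is in addition to the dynamic programs by which Wang et al. (2021) compute $m_j^\omega(\cdot)$. The approximation guarantees hold for $U_j^\omega$ alone. In Example 1, $W_j=s^2$ does not depend on $t$. For large $t$, part (c) replaces the coefficient $(s^2-s+1)t$ by at most $(1+\delta)(2s-1)t$.

The next proposition bounds the exponent. A proof is given in Appendix A.1.

**Proposition 1.**

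*(a) $H_j\le W_j$ and $H_j\le\kappa_j(1+\ln n)$.*

*(b) Suppose that some $p\in\mathscr P$ and $\theta\in(\varepsilon,1]$ satisfy $\sum_\omega p_\omega\xi_i^\omega\ge\theta b_i$ for all $i$. Then $\kappa_j\le(1-\varepsilon)/(\theta-\varepsilon)$.*

*(c) If (DR-CAP) is feasible, all capacities are equal, and $\kappa_j\le\bar\kappa$ for all $j$, then $H_j\le\bar\kappa(1+\ln|\mathcal J|)$.* □

For fixed $\delta$, the time in Theorem 1 is therefore polynomial when $W_j$ is bounded and quasi-polynomial when $\kappa_j$ is bounded. In particular, it is polynomial for feasible instances with a fixed number of equal-capacity bins in which every item's ratio of mean to peak weight exceeds $\varepsilon$ by a fixed margin. The numbers of items and scenarios and the limits $\rho_j$ are unrestricted in these statements.

### 2.3. Limits on Coefficient Strengthening

Call an algorithm *$\alpha$-accurate* if, given $j$ and $\omega$, it returns a number in $[\hat M_j^\omega,\alpha\hat M_j^\omega]$. The Almost-Exponential Time Hypothesis (Almost-ETH) of Manurangsi (2026) asserts that, for every $\gamma>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\gamma}})$. A proof of the following theorem is given in Appendix A.6.

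**Theorem 2.** *Already for (CAP), with $\varepsilon$ part of the input, there is no polynomial-time $\alpha$-accurate algorithm in any of the following cases.*

*(a) The factor $\alpha<2$ is fixed and $W_j\le5$, unless P = NP.*

*(b) An integer $\bar\kappa\ge2$ and a factor $\alpha<\bar\kappa$ are fixed and $\kappa_j\le\bar\kappa$, unless Almost-ETH fails.*

*(c) The factor is $\alpha=n^{1-\gamma}$ for a fixed $\gamma>0$ and the instances are unrestricted, unless P = NP.* □

By Theorems 1 and 2(a), the approximation threshold for $W_j\le5$ is exactly 2. Part (b) shows that, under Almost-ETH, the logarithm in $H_j$ cannot be dropped.

## 3. Valid Relaxations for (CAP) and (DR-CAP)

Fix a bin $j$ and omit its index. For a rational trial value $g\in[1,W]$ of $\kappa$, let

$$h(g):=g\,\big(1+\ln(W/g)\big).$$

This function is nondecreasing on $[1,W]$, and $h(\kappa)=H$.

### 3.1. A Small Family of Scenario Sets

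There may be exponentially many admissible sets. If a small overload is tolerated, a short list of them serves all packings. A proof is given in Appendix A.2.

**Lemma 1.** *In time $D^{O(h(g)/\delta^2)}\,\mathrm{poly}$ one can list a family $\mathcal S(g)$ of $D^{O(h(g)/\delta^2)}$ subsets of $\Omega$ with the following property. For every $u\in\{0,1\}^n$ with $b\cdot u\le gt$, some $S\in\mathcal S(g)$ satisfies*

$$\{\omega\mid\xi^\omega\cdot u\le t\}\ \subseteq\ S\ \subseteq\ \{\omega\mid\xi^\omega\cdot u\le(1+\beta)t\}.\tag{3}$$ □

The first inclusion loses no scenario. For this reason the risk level is preserved under every ambiguity set.

### 3.2. Rounding Light Items

For the next lemma, take any set of bins with integer cardinality limits. A *fractional assignment* is a matrix $x$ with entries in $[0,1]$ that satisfies (1b) and (1c) for these bins. A *row* is a pair $(j,a)$ with $a\in\mathbb Q_+^n$, and its value is $a\cdot x_j$. A proof is given in Appendix A.3.

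**Lemma 2.** *Let $x$ be a rational fractional assignment. Consider at most $D/2$ rows $(j,a)$, each of value at most 2 and with $a_i\le\tau$ whenever $0<x_{ij}<1$. For any rational costs, one can find in polynomial time a binary assignment that satisfies the cardinality limits, costs no more than $x$, and increases the value of each row by at most $\beta$.* □

### 3.3. The Disjunctive Relaxation

Call item $i$ *heavy* if $b_i>\tau t$, and *light* otherwise. Let $\mathcal F(g)$ consist of the pairs $(L,S)$ such that

- $L$ is a set of heavy items with $b\cdot\mathbf 1_L\le gt$ and $\mathbf 1_L\in\mathcal X$;
- $S\in\mathcal S(g)$ is admissible;
- the polytope

$$\Pi(L,S):=\left\{x\in[0,1]^n\ \middle|\ \begin{array}{l}x_i=\mathbb 1(i\in L)\ \text{ for all heavy } i,\\ \sum_ix_i\le\rho,\\ \xi^\omega\cdot x\le(1+\beta)t\ \text{ for all }\omega\in S\end{array}\right\}$$

is nonempty.

Let $\mathcal R(g)$ be the convex hull of the union of these polytopes. A proof of the following lemma is given in Appendix A.4.

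**Lemma 3.**

*(a) The family $\mathcal F(g)$ has $D^{O(h(g)/\delta^2)}$ members and can be listed in time $D^{O(h(g)/\delta^2)}\,\mathrm{poly}$.*

*(b) Every $u\in\mathcal X$ with $b\cdot u\le gt$ lies in $\Pi(L,S)$ for some $(L,S)\in\mathcal F(g)$ such that $S$ contains every scenario that $u$ satisfies.*

*(c) $\mathcal R(g)\subseteq\operatorname{conv}\mathcal X(1+\delta)\cap(2+\delta)\operatorname{conv}\mathcal X$. If all items are light, then $\mathcal R(g)\subseteq(1+\delta)\operatorname{conv}\mathcal X$.* □

## 4. Solution Scheme

### 4.1. Constructing the Relaxation

Algorithm 1 doubles the trial value until the relaxation itself certifies that no feasible packing has been missed.

> **Algorithm 1: Relaxation for Bin $j$**
> 1. Set $g=1$.
> 2. List $\mathcal F(g)$.
> 3. If $g=W$ or $\max\{b\cdot x\mid x\in\mathcal R(g)\}\le(g-1)t$, return $\mathcal F_j:=\mathcal F(g)$ and $\mathcal R_j:=\mathcal R(g)$.
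> 4. Replace $g$ by $\min\{2g,W\}$ and go to step 2.

### 4.2. An Approximation Scheme for (DR-CAP)

Write $\Pi_j(L,S)$ for the polytopes of bin $j$.

> **Algorithm 2: Assignment**
> 1. Run Algorithm 1 for every bin.
> 2. For every choice of pairs $(L_j,S_j)\in\mathcal F_j$, $j\in\mathcal J$, minimize (1a) over fractional $x$ subject to (1b) and $x_j\in\Pi_j(L_j,S_j)$ for all $j$.
> 3. If none of these linear programs is feasible, report infeasibility.
> 4. Otherwise, round a cheapest solution by Lemma 2, using the rows $(j,\xi^\omega/t_j)$ for $j\in\mathcal J$ and $\omega\in S_j$.

**Theorem 3.** *Algorithm 2 runs in time $D^{O(\sum_jH_j/\delta^2)}\,\mathrm{poly}$. It either reports correctly that (DR-CAP) is infeasible, or returns a binary $y$ that satisfies (1b) and $y_j\in\mathcal X_j(1+\delta)$ for all $j$. The cost of $y$ is at most the optimal value of (DR-CAP).*

*Proof.* See Appendix A.7. □

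**Remark 2.** Theorem 3 also bounds the number of oracle calls. The exact probability cut algorithm of Wang et al. (2021, Theorem 3) is shown there only to terminate finitely. The capacity enlargement cannot be removed in polynomial time unless P = NP, since feasibility with one scenario, two bins and $W_j=2$ contains the partition problem.

## 5. Generalization to Joint Chance-Constrained Problems

The joint problem (DR-JCAP) replaces (1d) by the requirement that

$$\{\omega\mid\xi^\omega\cdot y_j\le t_j\text{ for all }j\in\mathcal J\}$$

be admissible. We define $H_j$ and $\mathcal F_j$ as before, with the same $\varepsilon$.

**Theorem 4.** *Restrict step 2 of Algorithm 2 to choices for which $\bigcap_jS_j$ is admissible. Within the time bound of Theorem 3, the algorithm either reports correctly that (DR-JCAP) is infeasible, or returns an assignment that is feasible for (DR-JCAP) with capacities $(1+\delta)t_j$. Its cost is at most the optimal value of (DR-JCAP) with the original capacities.*

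*Proof.* See Appendix A.7. □

## 6. Concluding Remarks

The quantile coefficient examines one scenario at a time and can miss the ideal coefficient by any factor. A family of scenario sets generated by multiplicative updates reduces this factor to $2+\delta$ for every ambiguity set. The construction is efficient when the peak weights are moderate, and the factor 2 is then optimal unless P = NP.

These are worst-case results, and we report no computations. The constants in the exponents are large. When $\rho_j\le5$, as in the test instances of Wang et al. (2021), enumerating $\mathcal X_j$ is preferable. Our construction matters when bins hold many items and there are many scenarios. Generating the pairs $(L,S)$ on demand within branch-and-cut is a natural next step.

## Appendix A: Proofs of Propositions, Lemmas and Theorems

We use the inequality

$$\ln(1+w)\ge w-w^2\qquad\text{for }|w|\le\tfrac12.\tag{4}$$

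### A.1. Proof of Proposition 1

(a) Use $1+\ln w\le w$ and $W_j/\kappa_j\le n$.

(b) Let $u\in\mathcal X_j$ and $B:=b\cdot u$. Since $(1-\varepsilon)/(\theta-\varepsilon)\ge1$, we may assume $B>t_j$. Under $p$, the load of $u$ exceeds $t_j$ with probability at most $\varepsilon$, and it never exceeds $B$. Taking expectations gives $\theta B\le(1-\varepsilon)t_j+\varepsilon B$, which is the claim.

(c) A feasible assignment gives $\sum_ib_i=\sum_lb\cdot y_l\le\bar\kappa|\mathcal J|t_j$. Hence $W_j\le W':=\bar\kappa|\mathcal J|$. The function $w(1+\ln(W'/w))$ is nondecreasing on $(0,W']$. So $H_j\le\kappa_j(1+\ln(W'/\kappa_j))\le\bar\kappa(1+\ln|\mathcal J|)$. □

### A.2. Proof of Lemma 1

Put $\eta:=\beta/8$ and $a_i^\omega:=\xi_i^\omega/b_i\in[0,1]$, with $a_i^\omega:=0$ if $b_i=0$. Let

$$r:=\big\lceil32g\,(1+\lceil\log_2(W/g)\rceil)/\beta^2\big\rceil .$$

Then $32h(g)/\beta^2\le r=O(h(g)/\delta^2)$.

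Start from the vector $v=(g/W)\mathbf 1$. An *update* $(\omega,\sigma)\in\Omega\times\{-1,1\}$ multiplies each $v_i$ by $1+\sigma\eta a_i^\omega$. Let $\mathcal S(g)$ consist of the sets

$$T(v):=\{\omega\mid\xi^\omega\cdot v\le(1+\beta/2)t\}$$

for all $v$ reachable by at most $r$ updates. There are at most $(2N+1)^r\le D^{2r}$ update sequences. Each is evaluated in rational arithmetic in time polynomial in $r$ and the input length. This proves the size and time bounds.

Fix a binary $u$ with $b\cdot u\le gt$, and define

$$\Phi(v):=\sum_i\frac{b_i}{t}\,\big(v_i-u_i-u_i\ln v_i\big).$$

Every summand is nonnegative, since $v_i>0$ and $v_i-1-\ln v_i\ge0$. Initially $\Phi\le g+g\ln(W/g)=h(g)$.

Consider an update $(\omega,\sigma)$. Write $A:=\xi^\omega\cdot u/t$ and $V:=\xi^\omega\cdot v/t$. By (4) and $(a_i^\omega)^2\le a_i^\omega$, the change in $\Phi$ is

$$\sigma\eta V-\sum_i\frac{b_i}{t}u_i\ln(1+\sigma\eta a_i^\omega)\ \le\ \sigma\eta(V-A)+\eta^2A .$$

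If $S=T(v)$ violates (3), one of two cases occurs.

- Some $\omega$ has $A\le1$ and $V>1+\beta/2$. The update $(\omega,-1)$ changes $\Phi$ by at most
$$(\eta+\eta^2)-\eta(1+\beta/2)=\eta^2-\eta\beta/2.$$
- Some $\omega$ has $A>1+\beta$ and $V\le1+\beta/2$. The update $(\omega,1)$ changes $\Phi$ by at most
$$\eta(1+\beta/2)-(\eta-\eta^2)(1+\beta)\le2\eta^2-\eta\beta/2.$$

In both cases $\Phi$ falls by at least $\eta\beta/2-2\eta^2=\beta^2/32$. As $\Phi\ge0$, at most $r$ such updates lead to a vector $v$ for which $T(v)$ satisfies (3). □

### A.3. Proof of Lemma 2

*Initial step.* Let $K:=\lceil\log_2n\rceil$. Minimize the cost over fractional assignments $x'$ with $\lfloor2^Kx\rfloor\le2^Kx'\le\lceil2^Kx\rceil$ entrywise. The matrix $x$ is feasible for this problem. After scaling by $2^K$, it is a transportation problem with integer bounds. An optimal vertex therefore has entries in $2^{-K}\mathbb Z$.

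Replace $x$ by this vertex. The cost does not increase, and integer entries do not change. Each row increases by at most $n\tau2^{-K}\le\tau\le\beta/3$.

We now perform stages $k=K,K-1,\dots,1$. Before stage $k$, the matrix $x$ is a fractional assignment with entries in $2^{-k}\mathbb Z$, and every row has value at most 3. Integer entries never change, so the hypothesis $a_i\le\tau$ continues to apply to fractional entries.

*Moving along paths and cycles.* Let $E$ be the bipartite graph of pairs $(i,j)$ for which $2^kx_{ij}$ is odd. By (1b), every item has even degree in $E$. Remove simple cycles until a forest remains, and then repeatedly remove a path joining two leaves. This partitions $E$ into simple cycles and simple paths, called *pieces*. Each vertex of odd degree is an endpoint of exactly one path, and no other vertex is an endpoint.

For a piece $C$, let $\chi^C$ take the values $+1$ and $-1$ alternately along $C$, and $0$ elsewhere. For signs $\sigma_C\in\{-1,1\}$, consider the move

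$$x\ \leftarrow\ x+2^{-k}\sum_C\sigma_C\chi^C.$$

The new entries lie in $[0,1]\cap2^{-(k-1)}\mathbb Z$. The sums at vertices of even degree, including all items, are unchanged. At a bin $j$ of odd degree, $2^k\sum_ix_{ij}$ is odd and hence at most $2^k\rho_j-1$. It changes by one. Thus every choice of signs gives a fractional assignment.

*Choosing the signs.* For a row $(j,a)$, put $d_C:=\sum_ia_i\chi^C_{ij}$. A piece has at most two edges at $j$, and two such edges have opposite signs. So $|d_C|\le\tau$. Since $x_{ij}\ge2^{-k}$ on $E$, we also have $\sum_C|d_C|\le2^k\,a\cdot x_j\le3\cdot2^k$. Therefore

$$\sum_Cd_C^2\le3\tau2^k.$$

Let $\mu:=\beta(3/4)^k/(27\tau)$, so that $|\mu d_C|\le1/2$. Define

$$F(\sigma):=\sum_{\text{rows}}\Big[\prod_C(1+\mu\sigma_Cd_C)+\prod_C(1-\mu\sigma_Cd_C)\Big].$$

This function is affine in each $\sigma_C$, and $F(0)\le D$. We can therefore fix the signs one at a time without increasing $F$, and obtain $F(\sigma)\le D$. Because $F(-\sigma)=F(\sigma)$, we may reverse all signs if necessary so that the move does not increase the cost.

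Each product in $F$ is positive and hence at most $D$. Taking logarithms and using (4), every row satisfies

$$\Big|\sum_C\sigma_Cd_C\Big|\le\frac{\ell}{\mu}+\mu\sum_Cd_C^2 .$$

Its value therefore changes in stage $k$ by at most

$$\frac{2^{-k}\ell}{\mu}+3\tau\mu=\frac\beta6\Big(\frac23\Big)^k+\frac\beta9\Big(\frac34\Big)^k.$$

The sum of these bounds over all $k\ge1$ is $2\beta/3$. Including the initial step, no row ever increases by more than $\beta$. In particular, all values stay at most 3. After stage 1 the assignment is binary. All steps take polynomial time. □

### A.4. Proof of Lemma 3

(a) There are at most $W/\tau$ heavy items, and a set $L$ of them with $b\cdot\mathbf 1_L\le gt$ has at most $g/\tau$ members. Let $Z$ be the number of such sets, and put $w:=g/W\le1$. Then

$$Z\,w^{g/\tau}\le\sum_Lw^{|L|}\le(1+w)^{W/\tau}\le e^{g/\tau}.$$

Hence $Z\le e^{h(g)/\tau}=D^{O(h(g)/\delta^2)}$. These sets are closed under taking subsets, so depth-first search lists them in polynomial time per set. Combine them with the sets of Lemma 1. The remaining conditions on a pair are checked by two oracle calls and one linear program.

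(b) Let $L$ be the set of heavy items of $u$. Then $\mathbf 1_L\in\mathcal X$ and $b\cdot\mathbf 1_L\le gt$. Choose $S$ by Lemma 1. The first inclusion in (3) makes $S$ admissible, and the second gives $u\in\Pi(L,S)$.

(c) We first prove the following claim.

*Let $S$ be admissible and $0\le\lambda\le2$. Let $x\in[0,1]^n$ be rational and integer on the heavy items, with $\sum_ix_i\le\rho$ and $\xi^\omega\cdot x\le\lambda t$ for $\omega\in S$. If $\lambda+\beta\ge1$, then $x\in\operatorname{conv}\mathcal X(\lambda+\beta)$.*

Suppose not. Then some rational $c$ satisfies $c\cdot x<c\cdot u$ for all $u\in\mathcal X(\lambda+\beta)$. Add a second bin with limit $n$ and zero costs, and assign $\mathbf 1-x$ to it. Apply Lemma 2 with costs $c$ and rows $\xi^\omega/t$, $\omega\in S$, on the first bin. The result is a vector $u\in\mathcal X(\lambda+\beta)$ with $c\cdot u\le c\cdot x$. This contradiction proves the claim.

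Now let $x$ be a vertex of $\Pi(L,S)$. The claim with $\lambda=1+\beta$ gives $x\in\operatorname{conv}\mathcal X(1+2\beta)\subseteq\operatorname{conv}\mathcal X(1+\delta)$.

Next write $x=\mathbf 1_L+x'$, where $x'$ is supported on the light items. The claim with $\lambda=1-\beta$ gives

$$\frac{1-\beta}{1+\beta}\,x'\in\operatorname{conv}\mathcal X .$$

Since $(1+\beta)/(1-\beta)\le1+\delta$ and $0\in\mathcal X$, we get $x'\in(1+\delta)\operatorname{conv}\mathcal X$. As $\mathbf 1_L\in\mathcal X$, convexity gives $x\in(2+\delta)\operatorname{conv}\mathcal X$. If all items are light, then $x=x'$. Taking convex hulls completes the proof. □

### A.5. Proof of Theorem 1

Run Algorithm 1. We first show that its final value $g$ satisfies

$$b\cdot u\le gt\qquad\text{for all }u\in\mathcal X.\tag{5}$$

This is clear if $g=W$. Otherwise, suppose that $u\in\mathcal X$ has $b\cdot u>gt$. Since $b_i\le t$, removing items one at a time produces $u'\in\mathcal X$ with $(g-1)t<b\cdot u'\le gt$. By Lemma 3(b), $u'\in\mathcal R(g)$. This contradicts the stopping test and proves (5). Now (5) and Lemma 3(b),(c) give part (a) and its improvement in part (c).

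For the running time, Lemma 3(c) gives $\max\{b\cdot x\mid x\in\mathcal R(g)\}\le3\kappa t$. The test in step 3 therefore succeeds whenever $g\ge3\kappa+1$, and every trial value satisfies $g\le8\kappa$. It follows that $h(g)\le8H$: use monotonicity if $g\le\kappa$, and $\ln(W/g)\le\ln(W/\kappa)$ otherwise. There are at most $2+\log_2n$ trials, so Lemma 3(a) gives the stated time for listing the pairs.

A linear function is maximized over $\mathcal R(g)$ by solving one linear program per pair. This handles step 3 and the numbers $U_j^\omega$. Write the final polytopes as $\{x\mid A_sx\le e_s\}$. They are nonempty and bounded, so by Balas (1998), $\mathcal R_j$ is the projection onto $x$ of

$$x=\sum_sx^s,\qquad A_sx^s\le\pi_se_s,\qquad\sum_s\pi_s=1,\qquad\pi\ge0.$$

The bounds on $M_j^\omega$ in (b) and (c) follow by maximizing $\xi^\omega\cdot x$ over the inclusions just proved, together with $Q_j^\omega\ge\hat M_j^\omega$.

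It remains to check exactness. If $y$ is feasible for (DR-CAP), set $z_{j\omega}=\mathbb 1(\xi^\omega\cdot y_j\le t_j)$. Then (2a) holds and $y_j\in\mathcal R_j$. Constraint (2b) holds by the definition of $m_j^\omega(\omega)$ when $z_{j\omega}=1$, and by $M_j^\omega\ge\hat M_j^\omega$ when $z_{j\omega}=0$. Conversely, in any solution of (SIP), $z_{j\omega}=1$ implies $\xi^\omega\cdot y_j\le m_j^\omega(\omega)\le t_j$. So (2a) implies (1d). □

### A.6. Proof of Theorem 2

Each reduction starts from a graph $G$ with $\nu$ vertices and specifies the data of one bin. Let $\operatorname{ind}(G)$ be the maximum size of an independent set. Encoding edges as packing constraints is standard (see Chekuri and Khanna 2004). Part (b) is related to the clique reduction of Cheng et al. (2015).

(a) For every fixed $\gamma\in(0,1/4)$, it is NP-hard to distinguish $\operatorname{ind}(G)\ge\nu/4$ from $\operatorname{ind}(G)\le\gamma\nu$. This follows from the 2-to-2 Games Theorem, which gives the statement with any constant below $1-1/\sqrt2$ in place of $1/4$ (Khot et al. 2023). By taking four disjoint copies of $G$, we may assume that $t:=\nu/4$ is an integer.

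The items are the vertices and one special item, and $\rho=\nu+1$. The weights are as follows.

| Scenario | Vertices | Special item |
|---|---|---|
| $0$ | all have weight 1 | $t$ |
| $1$ | all have weight 1 | $0$ |
| each edge $e$ | the ends of $e$ have weight 1, the others 0 | $t-1$ |

Fix $\varepsilon\in(0,1)$. Scenario $0$ has probability $\varepsilon$, and the other scenarios share $1-\varepsilon$ equally. Note that $W=(\nu+t)/t=5$.

A feasible packing that violates scenario $0$ must satisfy all other scenarios. By scenario $1$ it has at most $t$ vertices, so it contains the special item. By the edge scenarios its vertices are independent. Conversely, the special item together with any independent set of at most $t$ vertices is feasible. Hence

$$\hat M^0=t+\min\{t,\operatorname{ind}(G)\}.$$

This equals $2t$ in the first case and is at most $(1+4\gamma)t$ in the second. If $\alpha(1+4\gamma)<2$, an $\alpha$-accurate algorithm distinguishes the two cases.

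(b) We use the following consequence of Manurangsi (2026, Theorem 1). Under Almost-ETH, for every fixed $\gamma>0$, no polynomial-time algorithm given $G$ and $k\le\nu$ distinguishes these cases: $G$ has a $k$-clique, or every $k$-vertex subgraph has at most $\gamma\binom k2$ edges.

Choose $\zeta\in(0,1)$ with $\alpha(1+\zeta)<\bar\kappa$. Put $\gamma:=\zeta/(9\bar\kappa)$ and $t:=\lceil k/\bar\kappa\rceil$. Bounded values of $k$ can be handled by enumeration, so we may assume that $k\ge2$, $\zeta t\ge2$ and $\alpha(1+\zeta)t\le k$.

The items are the vertices, and $\rho=k$. In scenario $0$ all weights are 1. For each vertex $v$ there is a scenario in which the vertices distinct from $v$ and nonadjacent to it have weight 1, and all others have weight 0. The $\nu+1$ scenarios are equally likely, and $\varepsilon=1-k/(\nu+1)$. Thus a set of scenarios is admissible exactly when it has at least $k$ members. Also $\kappa\le\bar\kappa$, since all peak weights are 1 and $\rho\le\bar\kappa t$.

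A $k$-clique has load zero in the scenarios of its own vertices. So $\hat M^0=k$ in the first case.

In the second case, suppose that a feasible packing $Y$ has $|Y|\ge(1+\zeta)t$. It violates scenario $0$, so it satisfies the scenarios of some set $S$ of $k$ vertices. Each vertex of $S$ has at least $|Y|-1-t\ge\zeta t/2$ neighbors in $Y$. Hence $S\cup Y$ spans at least $k\zeta t/4\ge\zeta k^2/(4\bar\kappa)$ edges. It has between $k$ and $2k$ vertices, so its edge density is at least $\zeta/(8\bar\kappa)>\gamma$. A uniformly random $k$-subset of it has the same expected density, which is a contradiction.

Therefore $\alpha\hat M^0<\alpha(1+\zeta)t\le k$ in the second case, and an $\alpha$-accurate algorithm distinguishes the two cases.

(c) Let the items be the vertices, with $t=1$ and $\rho=n=\nu$. Scenario $0$ has probability $\varepsilon\in(0,1)$ and gives every item weight 1. Each edge has a scenario that gives weight 1 to its two ends only, and these scenarios share $1-\varepsilon$ equally. Then $\hat M^0=\operatorname{ind}(G)$, which is NP-hard to approximate within $n^{1-\gamma}$ (Zuckerman 2007). □

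### A.7. Proofs of Theorems 3 and 4

By the proof of Theorem 1, $|\mathcal F_j|\le D^{O(H_j/\delta^2)}$. Multiplying over the bins gives the time bound.

Suppose that (DR-CAP) has an optimal solution $y^*$. By (5) and Lemma 3(b), each $y_j^*$ lies in some $\Pi_j(L_j,S_j)$, where $S_j$ contains every scenario that $y_j^*$ satisfies. One of the linear programs in step 2 therefore contains $y^*$. So a report of infeasibility is correct, and the cheapest fractional solution costs no more than $y^*$.

Step 4 uses at most $|\mathcal J|N=D/2$ rows, each of value at most $1+\beta\le2$. An entry $x_{ij}$ is fractional only if item $i$ is light for bin $j$, so Lemma 2 applies. It returns a binary $y$ of no greater cost that satisfies (1b), (1c) and

$$\xi^\omega\cdot y_j\le(1+2\beta)t_j\le(1+\delta)t_j\qquad\forall j\in\mathcal J,\ \omega\in S_j,\tag{6}$$

where the sets $S_j$ are those of the selected linear program. They are admissible, which proves Theorem 3.

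For Theorem 4, let $y^*$ be optimal for (DR-JCAP). Then $y_j^*\in\mathcal X_j$ for every $j$. The sets $S_j$ supplied by Lemma 3(b) all contain the admissible set of scenarios in which no bin of $y^*$ overflows. Their intersection is thus admissible, and this choice survives the restriction of step 2. For the choice that the algorithm selects, (6) shows that all enlarged capacities hold simultaneously on the admissible set $\bigcap_jS_j$. □
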